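# Sharp Stepsize Conditions for a Randomized Block-Coordinate Primal-Dual Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latafat, Freris and Patrinos proved that the randomized block-coordinate version of their primal-dual algorithm TriPD converges almost surely if $\Gamma^{-1}\succ\frac{\beta_f}{2}Q+L^\top\Sigma L$. We prove convergence of the same algorithm, for the same activation laws, under a weaker condition. When $L$ is block diagonal and the functions $f$ and $g$ are separable, the coefficient of $L^\top\Sigma L$ drops from $1$ to $3/4$, and this is sharp for every activation law. Part of the gain persists when $f$ couples the blocks. We also prove that some structure is necessary: for arbitrary partitions, every coefficient below $1$ admits an instance whose iterates are almost surely unbounded, although the full algorithm converges. Linear convergence extends to the larger range, and every agent of the asynchronous distributed method may use the larger stepsizes without coordination.

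## I. Introduction

This paper concerns the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)+g(x)+h(Lx),\tag{1}$$

where $f,g,h$ are convex, $f$ is smooth and $L$ is linear. Latafat, Freris and Patrinos [1] solve (1) by the algorithm TriPD. Their main theorem [1, Thm. III.1] states that its block-coordinate version converges almost surely, for every partition of the variables and every i.i.d. activation of the blocks, provided that the stepsize matrices $\Sigma,\Gamma$ satisfy

$$\Gamma^{-1}-\tfrac{\beta_f}{2}Q-L^\top\Sigma L\succ0.\tag{2}$$

Here $\beta_f$ is the Lipschitz constant of $\nabla f$ in the metric $Q$.

For the full iteration with $f=0$, the term $L^\top\Sigma L$ in (2) can be multiplied by $3/4$ [2]–[5]. We ask whether this gain survives random activation, and find that the answer depends on the partition. The contributions are described in the next three subsections.

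### A. Larger Stepsizes for Local Blocks

Call a block *local* if neither $L$ nor $g$ links it to other blocks. The functions $f$ and $h$ may still do so. All blocks are local in each of the settings for which [1, Secs. III and V] gives an implementation that discards no computation.

Theorem II.2 relaxes (2) on any chosen set of local blocks, and reduces to [1, Thm. III.1] when that set is empty. For scalar stepsizes $\sigma,\gamma$, with $Q=I$ and $\nu=\gamma\beta_f/2<1$, the resulting bounds are as follows.

| Setting | Strict upper bound on $\gamma\sigma\lVert L\rVert^2$ |
|---|---|
| Any partition [1] | $1-\nu$ |
| Local blocks, any $f$ and $h$ | $\frac{4}{3+\nu}(1-\nu)$ |
| Local blocks, separable $f$, any $h$ | $\frac43(1-\nu)$ |

None of these bounds depends on the activation probabilities.

### B. Optimality of the Stepsize Conditions

The last bound in the table is sharp for every activation law (Proposition III.1). For arbitrary partitions, the first bound is already sharp at $f=0$: Theorem III.2 gives an almost surely divergent instance for every value $\gamma\sigma\|L\|^2>1$. Thus, for $f=0$, the exact threshold is $4/3$ with local blocks and $1$ in general. In particular, the block-coordinate algorithm can diverge at stepsizes for which the full algorithm converges.

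### C. Linear Convergence and Distributed Optimization

Under global metric subregularity, convergence is linear throughout the enlarged range (Theorem IV.1). In multi-agent optimization each agent is a local block and the smooth term is separable. The factor $3/4$ therefore enters the stepsize rule of every agent (Theorem V.1).

### Notation and Preliminaries

For $W\succeq0$ we write $\|x\|_W^2=\langle x,Wx\rangle$. The associated distance is $\operatorname{dist}_W$, and the distance to the empty set is $+\infty$. For $W\succ0$,
$$\operatorname{prox}_g^W(x)=\arg\min_y\{g(y)+\tfrac12\|y-x\|_W^2\}.$$
The conjugate of $h$ is $h^*$, and $\mathbb E_k$ denotes expectation given the first $k$ activations.

We use the following case of the Robbins–Siegmund lemma [6]. If nonnegative adapted sequences satisfy $\mathbb E_kV^{k+1}\le V^k-D^k$, then almost surely (a.s.) $V^k$ converges and $\sum_kD^k<\infty$.

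## II. A New Stepsize Condition for the Block-Coordinate Algorithm

The first two assumptions are those of [1].

**Assumption 1.**

1. The functions $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ and $h:\mathbb R^r\to\mathbb R\cup\{\infty\}$ are proper, closed and convex.
2. The function $f$ is convex and differentiable, and $\|\nabla f(x)-\nabla f(y)\|_{Q^{-1}}\le\beta_f\|x-y\|_Q$ for all $x,y$, where $\beta_f\ge0$ and $Q\succ0$.
3. Problem (1) has a solution, and $Lx\in\operatorname{ri}\operatorname{dom}h$ for some $x\in\operatorname{ri}\operatorname{dom}g$.

Write $z=(u,x)$. Under Assumption 1, the set $\mathcal S$ of primal-dual solutions is the nonempty zero set of
$$Fz=\big(\partial h^*(u)-Lx,\ \partial g(x)+\nabla f(x)+L^\top u\big).$$
The TriPD operator $T$ is defined by

$$\begin{aligned}\bar u&=\operatorname{prox}_{h^*}^{\Sigma^{-1}}(u+\Sigma Lx),\\ \bar x&=\operatorname{prox}_g^{\Gamma^{-1}}\big(x-\Gamma\nabla f(x)-\Gamma L^\top\bar u\big),\\ Tz&=\big(\bar u+\Sigma L(\bar x-x),\ \bar x\big).\end{aligned}\tag{3}$$

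It is continuous. Since $Tz=z$ exactly when $(\bar u,\bar x)=(u,x)$, its fixed-point set is $\mathcal S$ for all positive stepsizes.

**Assumption 2.** The matrices $\Sigma,\Gamma$ are diagonal and positive definite. The diagonal $0$-$1$ matrices $U_1,\dots,U_m$ sum to the identity. The sets $\mathcal A^k\subseteq\{1,\dots,m\}$ are i.i.d., and $p_i:=\mathbb P(i\in\mathcal A^1)>0$ for all $i$.

> **Algorithm 1** (block-coordinate TriPD [1, Alg. 2]). Given $z^0$, for $k=0,1,\dots$ draw $\mathcal A^{k+1}$ and set
> $$z^{k+1}=z^k+\sum_{i\in\mathcal A^{k+1}}U_i(Tz^k-z^k).$$

Set $\Pi=\sum_ip_iU_i$ and $S=\operatorname{blkdiag}(\Sigma^{-1},\Gamma^{-1})$. Let $(u_i,x_i)$ be the coordinates selected by $U_i$.

**Assumption 3** (local blocks). Sets $\mathcal J\subseteq\mathcal I\subseteq\{1,\dots,m\}$ are given, and the index $0$ collects all coordinates outside the blocks in $\mathcal I$.

1. $L=\operatorname{blkdiag}(L_0,(L_i)_{i\in\mathcal I})$ and $g(x)=g_0(x_0)+\sum_{i\in\mathcal I}g_i(x_i)$.
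2. $f(x)$ is the sum of $\sum_{i\in\mathcal J}f_i(x_i)$ and a function of the remaining coordinates.

The choice $\mathcal I=\emptyset$ is always possible. Put $G_i=L_i^\top\Sigma_iL_i$.

**Assumption 4** (stepsize selection). For some numbers $\lambda_i\in(0,\frac12]$,
$$\tfrac{\beta_f}{2}Q\prec R:=\operatorname{blkdiag}(R_0,(R_i)_{i\in\mathcal I}),$$
where
$$R_0=\Gamma_0^{-1}-G_0,\qquad R_i=\begin{cases}\Gamma_i^{-1}-\frac34G_i,&i\in\mathcal J,\\[4pt] \dfrac{(1+4\lambda_i)\Gamma_i^{-1}-(1+\lambda_i)^2G_i}{(1+2\lambda_i)^2},&i\in\mathcal I\setminus\mathcal J.\end{cases}$$

Condition (2) implies Assumption 4, as is seen by taking the $\lambda_i$ small. If all blocks belong to $\mathcal J$, the assumption reads

$$\Gamma^{-1}-\tfrac{\beta_f}{2}Q-\tfrac34L^\top\Sigma L\succ0.\tag{4}$$

The second row of the table in Section I-A follows from $\lambda_i=\frac{1-\nu}{2(1+\nu)}$.

Beyond (2), the distance to a solution may increase in expectation. We compensate by attaching a primal residual to each local block. For $z^\star=(u^\star,x^\star)\in\mathcal S$ define

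$$\Psi_i(z)=\begin{cases}\operatorname{dist}^2_{W_i}\big(0,\ \partial g_i(x_i)+\nabla f_i(x_i)+L_i^\top u_i\big),&i\in\mathcal J,\\ \operatorname{dist}^2_{W_i}\big(0,\ \partial g_i(x_i)+\nabla_if(x^\star)+L_i^\top u_i\big),&i\in\mathcal I\setminus\mathcal J.\end{cases}$$

The weights are $W_i=(2\Gamma_i^{-1}-G_i)^{-1}$ in the first case and $W_i=(1+2\lambda_i)(2\Gamma_i^{-1}-\lambda_iG_i)^{-1}$ in the second. They are positive definite, because $R_i\succ0$ forces $G_i\prec\frac43\Gamma_i^{-1}$. Let $\Psi=\sum_{i\in\mathcal I}\Psi_i$.

**Lemma II.1.** Let Assumptions 1–4 hold. Then $\Psi$ does not depend on $z^\star$, and $\Psi(Tz)<\infty$ for all $z$. Moreover, there is $c>0$ such that, for all $z$ and all $z^\star\in\mathcal S$,
$$\|Tz-z^\star\|_S^2+(1+c)\Psi(Tz)\le\|z-z^\star\|_S^2+\Psi(z)-c\|Tz-z\|_S^2.$$

*Proof.* See the Appendix.

Each $\Psi_i$ depends on block $i$ alone, even when $f$ and $h$ couple the blocks. For this reason the lemma carries over to every activation law.

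**Theorem II.2.** Let Assumptions 1–4 hold, and for $z^\star\in\mathcal S$ set
$$V(z;z^\star)=\|z-z^\star\|^2_{\Pi^{-1}S}+(1+c)\sum_{i\in\mathcal I}p_i^{-1}\Psi_i(z).$$
Whenever $\Psi(z^k)<\infty$, the iterates of Algorithm 1 satisfy

$$\mathbb E_kV(z^{k+1};z^\star)\le V(z^k;z^\star)-c\|Tz^k-z^k\|_S^2-c\,\Psi(z^k).\tag{5}$$

For every $z^0$, the sequence $(z^k)$ converges a.s. to a point of $\mathcal S$.

*Proof.* See the Appendix.

### A. Related Primal-Dual Algorithms

With full activation, the pairs $(\bar u^k,x^k)$ follow the method of Vũ and Condat [7], [8]. The factor $3/4$ appears for linearized ADMM in [2]. For the case $f=0$ of the Vũ–Condat method it is established, with its tightness, in [3]–[5]. Enlarged ranges for other deterministic splittings are studied in [3], [9], [10]. From this literature we take the idea of applying monotonicity to two consecutive proximal steps, and the eigenvalue argument for tightness. In our setting the two steps are successive activations of one block, between which the other blocks may move arbitrarily often.

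The weights $1/p_i$ and the passage from (5) to convergence come from the stochastic Fejér technique of [11], [12], which is also used in [1].

For block-diagonal $L$ and uniform activation of single coordinates, the methods of Fercoq and Bianchi [13] and of Alacaoglu, Fercoq and Cevher [14] require $\gamma_i(\beta_i+\|G_i\|)<1$. Here $\beta_i$ is a coordinate-wise Lipschitz constant of $\nabla f$. For separable $f$, condition (4) asks only for $\gamma_i(\frac12\beta_i+\frac34\|G_i\|)<1$. For nonseparable $f$, coordinate-wise constants can be much smaller than global ones, so neither result contains the other.

## III. Optimality of the Stepsize Conditions

We first show that (4) cannot be weakened.

**Proposition III.1.** Let Assumption 2 hold, let $L$ and $Q$ be block diagonal with respect to the partition, and suppose that (4) fails. Take $f=\frac{\beta_f}2\|\cdot\|_Q^2$, $g=0$ and $h^*=0$. Then there is an initial point from which Algorithm 1 a.s. fails to converge.

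*Proof.* See the Appendix.

The next result shows that no coefficient below $1$ can be placed in front of $L^\top\Sigma L$ in (2) without a further hypothesis.

**Theorem III.2.** For every $a>1$ there are a problem, a partition and an activation law satisfying Assumptions 1 and 2, with
$$f=0,\qquad\Sigma=I,\qquad\Gamma=I,\qquad\|L\|=a,\qquad\mathcal S=\{0\},$$
such that the iterates of Algorithm 1 are a.s. unbounded for every $z^0$ in an open half-space.

*Proof.* See the Appendix.

If $a^2<4/3$, the full algorithm converges on this instance, so the divergence is caused by the random activation.

The instance is a feedback loop. Random activation of a bank of slow oscillators produces noise, which a cone constraint turns into a scalar signal. The signal passes through a chain of blocks that are activated less and less often. Because $a>1$, each link of the chain amplifies it. The last link returns the noise to the oscillators, which gain more energy than they lose if the chain is long enough.

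## IV. Linear Convergence

The next theorem extends the first assertion of [1, Thm. IV.6] to the enlarged range.

**Theorem IV.1.** Let Assumptions 1–4 hold, and let $\partial g_i(x_i^0)\neq\emptyset$ for $i\in\mathcal I$. Suppose that, for some $\eta>0$,
$$\operatorname{dist}(z,\mathcal S)\le\eta\operatorname{dist}(0,Fz)\quad\text{for all }z.$$
Then $\mathbb E\min_{z^\star\in\mathcal S}V(z^k;z^\star)$ tends to zero $Q$-linearly, and $\mathbb E\operatorname{dist}^2(z^k,\mathcal S)$ tends to zero $R$-linearly.

*Proof.* See the Appendix.

One proximal step per block is enough to meet the condition on $x^0$.

## V. Distributed Optimization

On a graph with edge set $\mathcal E$ and neighborhoods $\mathcal N_i$, consider
$$\text{minimize }\sum_{i=1}^m f_i(x_i)+g_i(x_i)+h_i(C_ix_i)\quad\text{subject to }A_{ij}x_i+A_{ji}x_j=b_{(i,j)},\ (i,j)\in\mathcal E,$$
where $\nabla f_i$ is $\beta_i$-Lipschitz in a metric $Q_i$. Following [1, Sec. V], we write this in the form (1) with $L_ix_i=(C_ix_i,(A_{ij}x_i)_{j\in\mathcal N_i})$. The function $h$ is the sum of the $h_i$ and the indicators of the edge constraints.

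Agent $i$ owns $x_i$ and the dual coordinates of $L_ix_i$. It uses a primal stepsize $\tau_i$, a dual stepsize $\sigma_i$ for $C_i$, and edge stepsizes $\kappa_{(i,j)}$ shared with its neighbors. Algorithm 1 then becomes the method TriPD-Dist [1, Alg. 3].

**Theorem V.1.** Suppose that this problem satisfies Assumption 1 and that, for every agent,
$$\tau_i\Big(\tfrac12\beta_i\|Q_i\|+\tfrac34\Big\|\sigma_iC_i^\top C_i+\sum_{j\in\mathcal N_i}\kappa_{(i,j)}A_{ij}^\top A_{ij}\Big\|\Big)<1.$$
Then TriPD-Dist converges a.s. to a primal-dual solution under every activation law allowed by Assumption 2.

*Proof.* All blocks belong to $\mathcal J$. Replace any zero $\beta_i$ by a small positive number. Then (4) holds with $\beta_f=1$ and $Q=\operatorname{blkdiag}(\beta_iQ_i)$, and Theorem II.2 applies. ∎

The rule in [1] has $1$ in place of $3/4$. For fixed primal stepsizes, all node and edge dual stepsizes may therefore be increased by one third.

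## VI. Conclusions

The best coefficient of $L^\top\Sigma L$ for block-coordinate TriPD is $3/4$ for local blocks with separable $f$, and $1$ for arbitrary partitions. Two questions remain open. We have not shown that Assumption 4 is sharp when $f$ couples the local blocks. Also, the instance in Theorem III.2 uses very unequal activation probabilities, so it does not determine the threshold for arbitrary partitions with equal probabilities.

## Appendix

The change of variables $z\mapsto S^{1/2}z$ preserves the partition. In the proofs of Lemma II.1 and Theorem IV.1 we may therefore take $\Sigma=I$ and $\Gamma=I$. We write $e=\bar u-u$ and $d=\bar x-x$, so that $Tz-z=(e+Ld,d)$ and

$$Lx-e\in\partial h^*(\bar u),\qquad-d-\nabla f(x)-L^\top\bar u\in\partial g(\bar x).\tag{6}$$

### Proof of Lemma II.1

Choose $\theta\in(0,1)$ with $\frac{\beta_f}2Q\preceq\theta R$. Cocoercivity of the gradient of a smooth convex function [15, Ch. 18] gives

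$$2\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\theta^{-1}\|\nabla f(x)-\nabla f(y)\|^2_{R^{-1}}.\tag{7}$$

Put $q=\nabla f(x)-\nabla f(x^\star)$. Monotonicity, applied to (6) and $0\in Fz^\star$, yields
$$\langle L(x-x^\star)-e,\bar u-u^\star\rangle\ge0,\qquad\langle-d-q-L^\top(\bar u-u^\star),\bar x-x^\star\rangle\ge0.$$
The sum of these inequalities is
$$\langle e+Ld,\bar u-u^\star\rangle+\langle d,\bar x-x^\star\rangle\le-\langle q,\bar x-x^\star\rangle.$$
Expanding the squares and using (7), we obtain

$$\|Tz-z^\star\|^2-\|z-z^\star\|^2\le\Delta_0+\sum_{i\in\mathcal I}\Delta_i,\tag{8}$$

where
$$\Delta_i=-\|e_i\|^2-\langle d_i,(I-G_i)d_i\rangle-2\langle q_i,d_i\rangle-\theta^{-1}\|q_i\|^2_{R_i^{-1}}.$$
For $z\in\mathcal S$, inequality (8) forces $q=0$. Hence $\Psi$ does not depend on $z^\star$.

The last two terms of $\Delta_i$ sum to at most $\theta\|d_i\|^2_{R_i}$. In particular,
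$$\Delta_0\le-\|e_0\|^2-(1-\theta)\|d_0\|^2_{R_0}.$$
We now treat the local blocks, and drop the index $i$ from vectors and matrices.

*Case $i\in\mathcal J$.* Let $-t$ belong to the set that defines $\Psi_i(z)$. Monotonicity of $\partial g_i$ and (6) give $\langle t-d-L^\top e,d\rangle\ge0$. Put
$$D=R+\tfrac14G=I-\tfrac12G=\tfrac12W^{-1}.$$
Add the monotonicity inequality to $\Delta_i$ and use $\langle t,d\rangle\le\|t\|_W^2+\frac12\|d\|_D^2$. This gives

$$\Delta_i\le\|t\|_W^2-\tfrac12\|d\|_D^2-\|e+\tfrac12Ld\|^2-(1-\theta)\|d\|_R^2.\tag{9}$$

By (6), the set that defines $\Psi_i(Tz)$ contains $\frac14Gd+r$, where $r=\nabla f_i(\bar x)-\nabla f_i(x)-Rd$. Apply (7) to two points that differ only in block $i$ to get $\|r\|_{R^{-1}}\le\|d\|_R$. Hence, for every $w$,
$$\langle\tfrac14Gd+r,w\rangle\le\|d\|_{G/4}\|w\|_{G/4}+\|d\|_R\|w\|_R\le\|d\|_D\|w\|_D.$$
It follows that $\Psi_i(Tz)\le\frac12\|d\|_D^2$.

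*Case $i\in\mathcal I\setminus\mathcal J$.* With $t$ defined as before, monotonicity gives $\langle t-q-d-L^\top e,d\rangle\ge0$. By (6), we have $\Psi_i(Tz)\le\|t^+\|_W^2$, where $t^+=(I-G)d+q$.

Put $r=q+(1+2\lambda)Rd$. Adding $2\lambda$ times the monotonicity inequality to $\Delta_i$ and inserting the definition of $R$ gives
$$\Delta_i\le-\|e+\lambda Ld\|^2-(\theta^{-1}-1)\|q\|^2_{R^{-1}}-\|r\|^2_{R^{-1}}+2\lambda\langle t+t^+,d\rangle.$$
The definitions of $R$ and $W$ imply $\lambda d=W(r-t^+)$. Therefore
$$2\lambda\langle t+t^+,d\rangle=\|t\|_W^2-\|t^+\|_W^2+\|r\|_W^2-\|t+t^+-r\|_W^2.$$
Moreover $W\prec R^{-1}$, because $(1+2\lambda)^2(W^{-1}-R)=I+(1+\lambda-\lambda^2)G\succ0$. Thus

$$\Delta_i\le\|t\|_W^2-\|t^+\|_W^2-\|e+\lambda Ld\|^2-(\theta^{-1}-1)\|q\|^2_{R^{-1}}-\|r\|^2_{R^{-1}-W}.\tag{10}$$

The last three terms are a negative definite quadratic form in $(e,d,q)$.

In both cases $\Psi_i(Tz)$ is finite, whether or not a vector $t$ exists. Taking the infimum over $t$ in (9) and (10), we find $c'>0$ such that
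$$\Delta_i+(1+c')\Psi_i(Tz)\le\Psi_i(z)-c'(\|e_i\|^2+\|d_i\|^2).$$
Substitution in (8) completes the proof. ∎

### Proof of Theorem II.2

The function $V(\cdot;z^\star)$ is a sum over the blocks of $p_i^{-1}$ times a function of block $i$. Hence
$$\mathbb E_kV(z^{k+1};z^\star)-V(z^k;z^\star)=\|Tz^k-z^\star\|_S^2-\|z^k-z^\star\|_S^2+(1+c)\big(\Psi(Tz^k)-\Psi(z^k)\big),$$
and (5) follows from Lemma II.1.

Once every block has been activated, $\Psi(z^k)$ stays finite. This happens at an a.s. finite stopping time, so by restarting there we may assume $\Psi(z^0)<\infty$.

The Robbins–Siegmund lemma now shows that a.s. $\Psi(z^k)\to0$, $Tz^k-z^k\to0$, and $\|z^k-z^\star\|_{\Pi^{-1}S}$ converges. The last property holds simultaneously for a countable dense subset of $\mathcal S$, and hence for all of $\mathcal S$. So $(z^k)$ has a cluster point, which lies in $\mathcal S$ by continuity of $T$. Taking this point as $z^\star$ proves convergence. ∎

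### Proof of Proposition III.1

Consider the symmetric matrix
$$(\zeta-1)^2\Gamma^{-1}+(\zeta-1)\beta_fQ+(2\zeta-1)L^\top\Sigma L.$$
It is positive definite for large negative $\zeta$, and at $\zeta=-1$ it is four times the matrix in (4). It therefore has a null vector $x\ne0$ for some $\zeta\le-1$.

By (3), the point $z^0=(\frac{\zeta}{\zeta-1}\Sigma Lx,\,x)$ satisfies $Tz^0=\zeta z^0$. Since $T$ is linear and block diagonal, each activation multiplies the activated block by $\zeta$. Every block is a.s. activated infinitely often, so the sequence does not converge. ∎

### Proof of Theorem III.2

The notation of this proof is local to it. A superscript $+$ denotes the next iterate, and a tilde denotes the corresponding component of $Tz-z$.

**1) The instance.** The parameters are chosen in the following order: an odd integer $N\ge3$, a small $\eta\le\frac12$ with $1/\eta$ an integer, a small $\varepsilon>0$, and a large integer $M$. Put $p_j=\eta^{j-1}/2$ and $K=1/p_N$. Let $M_j=K$ for $j<N$, and let $M_N=M$ be a multiple of $K$.

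Let $\mathbf 1\in\mathbb R^{M_j}$ be the unit vector with equal positive entries, and let $P$ be the projection onto $\mathbf 1^\perp$. Define $\mathcal H_0=\mathbb R$ and $\mathcal H_j=\mathcal H_{j-1}\otimes\mathbf 1^\perp$. The variables and their activations are as follows, with all random choices independent.

- For $j=1,\dots,N$, *level $j$* is a variable $z_j\in\mathcal H_{j-1}\otimes\mathbb R^{M_j}$, dual for odd $j$ and primal for even $j$. It has $M_j$ blocks, each a copy of $\mathcal H_{j-1}$. A uniformly random set of $p_jM_j$ of them is activated. Write $z_j=\alpha_j\otimes\mathbf 1+\xi_j$, with $\alpha_j\in\mathcal H_{j-1}$ and $\xi_j\in\mathcal H_j$.
- A primal scalar $\rho$ and dual variables $w_2,\dots,w_K\in\mathcal H_N$ are always activated. Put $w=(\xi_N,w_2,\dots,w_K)$.
- Of two primal blocks $x',x''\in\mathcal H_N^K$, the first is activated if a fair sign $\varsigma$ equals $1$, and the second otherwise. Put $\mu=(x'+x'')/\sqrt2$ and $\delta=(x'-x'')/\sqrt2$.

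Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_K)$ have distinct entries in $[1,2]$. Let $\Theta$ be an orthogonal matrix whose first row has all entries $K^{-1/2}$. Put $\Lambda=\operatorname{diag}(\sqrt K,1,\dots,1)$ and $B=\Lambda\Theta\Omega$. Define $L$ by
$$\langle u,Lx\rangle=a\,\alpha_1\rho+a\sum_{j=2}^N\langle\alpha_j,\xi_{j-1}\rangle+\varepsilon\langle w,B\mu\rangle.$$
The terms involve mutually orthogonal components, so $\|L\|=a$ for small $\varepsilon$.

Let $g=\frac12(\|\delta\|^2+\rho^2)$ on the cone where $\|\delta\|\le\rho$ and $\xi_j=0$ for all even $j$, and let $g=\infty$ elsewhere. Let $h^*$ be the indicator of the subspace where $\alpha_j=0$ for all odd $j$. Since $B$ is invertible, $\mathcal S=\{0\}$. The point with $\rho=1$ and all other coordinates zero verifies Assumption 1(3). The iteration is positively homogeneous.

**2) The recursions.** Put $c_j=1$ for odd $j$ and $c_j=a^2$ for even $j$. Formula (3) gives $\tilde\alpha_1=-\alpha_1+a\tilde\rho$ and, for $2\le j\le N$,

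$$\tilde\alpha_j=-c_j\alpha_j-a\xi_{j-1},\qquad\tilde\xi_{j-1}=\tfrac{c_j}{a}(\alpha_j+\tilde\alpha_j).\tag{11}$$

Let $E_j$ be the $0$-$1$ diagonal activation matrix of level $j$, and let $\phi_j=(E_j-p_jI)\mathbf 1\in\mathbf 1^\perp$. Then $\|\phi_j\|^2=p_j(1-p_j)$, and by symmetry $\mathbb E\,\phi_j\phi_j^\top=\frac{p_j(1-p_j)}{M_j-1}P$. With $E_j$, $P$ and $\phi_j^\top$ acting on the last tensor factor,

$$\begin{aligned}\alpha_j^+&=\alpha_j+p_j\tilde\alpha_j+\phi_j^\top\tilde\xi_j,\\ \xi_j^+&=\xi_j+p_j\tilde\xi_j+P(E_j-p_jI)\tilde\xi_j+\tilde\alpha_j\otimes\phi_j.\end{aligned}\tag{12}$$

The conditional variance of $z_j^+$ is $p_j(1-p_j)\|\tilde z_j\|^2$, and $\alpha_j^+$ carries at most half of it. Hence

$$\operatorname{Var}(\xi_j^+)\ge\tfrac14p_j\|\tilde z_j\|^2.\tag{13}$$

On $(\delta,\rho)$, the proximal map of $g$ is half the projection onto the second-order cone. For $\rho\ge0$ we therefore have $\bar\delta=\vartheta\delta$ with $\vartheta=\vartheta(\delta,\rho)\in[\frac14,\frac12]$, and

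$$\begin{aligned}\rho^+&=\tfrac14\big(\rho+\max\{\rho,\|\delta\|\}\big),\\ \delta^+&=\tfrac12(1+\vartheta)\delta+\tfrac\varsigma2\tilde\mu,\\ \mu^+&=\mu+\tfrac12\tilde\mu-\tfrac\varsigma2(1-\vartheta)\delta.\end{aligned}\tag{14}$$

The condition $\rho\ge0$ is preserved, and we assume it from now on.

Finally, put $v=\Theta^\top\Lambda w$ and $o=\tilde\alpha_N$. Since $\tilde w=\varepsilon B\bar\mu$ with $\bar\mu=\mu+\tilde\mu$,

$$\begin{gathered}\tilde\mu=-\varepsilon\Omega v-\varepsilon^2B^\top B\mu,\qquad\tilde\xi_N=\varepsilon\textstyle\sum_l\omega_l\bar\mu_l,\\ v_l^+=v_l+\varepsilon\omega_l\bar\mu_l+P(E_N-p_NI)\tilde\xi_N+o\otimes\phi_N\qquad(l=1,\dots,K).\end{gathered}\tag{15}$$

**3) Amplification.** The *frozen system* is the recursion for $(\delta,\rho,z_1,\dots,z_{N-1},\alpha_N)$ in which $\tilde\mu$ is replaced by a constant vector $b$, and $\tilde\xi_N$ by $0$. Denote its output $\tilde\alpha_N$ by $\hat o$. Its update maps are Lipschitz in the state and in $b$, uniformly in $\varepsilon$ and $M$.

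**Lemma A.1.** There are $N,\eta,n_0$ and $\kappa_0>0$, depending only on $a$, such that from every initial state the sum $Y=\sum_{k<n_0}\|\hat o^k\|^2$ satisfies
$$\mathbb EY\ge704\,n_0\|b\|^2\qquad\text{and}\qquad\mathbb EY\ge\kappa_0(\rho^0)^2.$$

*Proof.* *(i) The first level fluctuates.* The quantity $\mathbb E\sum_{k<n}|\tilde\rho^{k+1}-\tilde\rho^k|^2$ is continuous and positively homogeneous of degree two in $(b,\delta^0,\rho^0)$. By rotation invariance we may take $b,\delta^0\in\mathbb R^2$.

Suppose that it vanishes for all $n$. Then $\tilde\rho^k$ is constant along every sign sequence. By (14) the sequence $\rho^k$ is bounded, so this constant is zero. This means that $\|\delta^k\|=3\rho^0$ for all $k$. As $\|\delta^{k+1}\|$ does not depend on the sign, $\langle\delta^k,b\rangle=0$ for all $k$. Hence $0=\langle\delta^1,b\rangle=\pm\frac12\|b\|^2$. Now $\|\delta^1\|\le\frac34\|\delta^0\|$ gives $\delta^0=0$ and $\rho^0=0$.

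By compactness, the quantity is therefore bounded away from zero on the unit sphere for some finite $n$. Also,
$$a|\tilde\rho^{k+1}-\tilde\rho^k|\le\|\tilde z_1^{k+1}\|+2\|\tilde z_1^k\|,$$
and (13) gives $\mathbb E\|\xi_1^{k+1}\|^2\ge\frac18\mathbb E\|\tilde z_1^k\|^2$. So there are absolute constants $n_1$ and $\kappa_1>0$ such that, from every initial state,

$$\mathbb E\sum_{k<n_1}\|\xi_1^k\|^2\ge\kappa_1\big(\|b\|^2+(\rho^0)^2\big).\tag{16}$$

*(ii) The output controls the state.* Let $\chi=(\xi_{j-1},\alpha_j)_{j=2}^N$. By (11), the map $\chi\mapsto\tilde\chi$ is invertible. By (11), (13) and the independence of the levels,
$$\mathbb E\|\tilde\alpha_j^{k+1}\|^2\ge\tfrac14p_{j-1}\mathbb E\|\tilde z_{j-1}^k\|^2.$$
Iterating this bound gives

$$\mathbb E\|\chi^k\|^2\le C(a,N,\eta)\sum_{l<N}\mathbb E\|\hat o^{k+l}\|^2.\tag{17}$$

Together with (16), this proves the second claim whenever $n_0\ge n_1+N$.

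*(iii) Each level amplifies.* Let $\mathcal D$ denote the expected one-step increment. Since $a^2>a$, (11) gives a constant $C_a$ such that, for $2\le j<N$,
$$\mathcal D\big(\|z_j\|^2/p_j\big)=\|z_j+\tilde z_j\|^2-\|z_j\|^2\ge a\|\xi_{j-1}\|^2-\|\xi_j\|^2-C_a\|\alpha_j\|^2.$$
For $j=N$ we have instead $\|\hat o\|^2\ge a\|\xi_{N-1}\|^2-C_a\|\alpha_N\|^2$. Add these inequalities with weights $a^{(N-j)/2}$. On the right, $\|\xi_1\|^2$ has coefficient $a^{N/2}$, and each $\|\xi_j\|^2$ with $2\le j<N$ has a positive coefficient.

It remains to offset the terms in $\alpha_j$. For $2\le j\le N$, (12) gives
$$\begin{aligned}\mathcal D\big(\|\alpha_j\|^2/(2p_j)\big)&=\langle\alpha_j,\tilde\alpha_j\rangle+O(\eta)\|\chi\|^2,\\ \mathcal D\big(\langle\alpha_j,\xi_{j-1}\rangle/p_{j-1}\big)&=\langle\alpha_j,\tilde\xi_{j-1}\rangle+O(\eta)\|\chi\|^2,\end{aligned}$$
with constants depending only on $a$. Since $\alpha_j=\frac a{c_j}\tilde\xi_{j-1}-\tilde\alpha_j$, a combination of these two forms has expected increment $\|\alpha_j\|^2+O(\eta)\|\chi\|^2$. Add large multiples of these combinations, depending only on $a$ and $N$, and then take $\eta$ small. We obtain a quadratic form $\Xi(\chi)$ with
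$$\mathcal D\,\Xi+\|\hat o\|^2\ge\tfrac12a^{N/2}\|\xi_1\|^2.$$

*(iv) Summation.* Let $n\ge N$ be a multiple of $n_1$, and set $n_0=4n$. Sum the last inequality over $l\le k<l+2n$, and average over $0\le l<n$. Each of these intervals contains $[n,2n)$, so (16) yields
$$\mathbb EY+\frac1n\sum_{k<3n}\mathbb E|\Xi(\chi^k)|\ge\frac{\kappa_1n}{2n_1}a^{N/2}\|b\|^2.$$
By (17), the second term on the left is at most $\mathbb EY$ for large $n$. Thus $\mathbb EY\ge\frac{\kappa_1}{16n_1}a^{N/2}n_0\|b\|^2$. Since $\kappa_1$ and $n_1$ are absolute, it suffices to choose $N$ large at the outset. ∎

Fix $N,\eta,n_0$ as in the lemma. Let $\pi>0$ be the least probability of a possible outcome of $(\varsigma,E_1,\dots,E_{N-1})$ over $n_0$ steps. From now on, constants in $O(\cdot)$ are independent of $\varepsilon$, of $M$ and of the state. We take $M\ge\varepsilon^{-12}$.

**4) One step of the oscillators.** Let $y=(v,\sqrt2\mu)$. Let $y^\circ$ be $y^+$ with the terms $o\otimes\phi_N$ in (15) omitted. Then

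$$\|y^+-y^\circ\|^2=(1-p_N)\|o\|^2,\qquad\|\delta^+\|\le\tfrac34\|\delta\|+\tfrac32\varepsilon\|y\|.\tag{18}$$

Call a state *good* if $y\ne0$ and $\|\delta\|\le8\varepsilon\|y\|$. Consider a good state with $\|y\|=1$, and put $\zeta=\sum_l\omega_l\mu_l$. By (14) and (15), the increment $\Delta=y^\circ-y$ is $O(\varepsilon)$, and $\mathbb E\Delta=\varepsilon Jy+O(\varepsilon^2)$. Here $Jy=(\Omega\mu,-\Omega v/\sqrt2)$ defines a skew-symmetric map. Using $\|B\mu\|^2\le\|\zeta\|^2+4\|\mu\|^2$ and $Kp_N=1$, we get
$$\begin{aligned}\mathbb E\langle y,\Delta\rangle&=-\varepsilon^2(\|\Omega v\|^2+\|B\mu\|^2)+O(\varepsilon^3)\ge-\varepsilon^2(4+\|\zeta\|^2)-O(\varepsilon^3),\\ \operatorname{Var}\Delta&\le\|\tilde\xi_N\|^2+\tfrac12\|\delta\|^2\le\varepsilon^2(32+\|\zeta\|^2)+O(\varepsilon^3).\end{aligned}$$
Since $\|y^\circ\|\ge1+\langle y,\Delta\rangle$, expansion of the logarithm gives
$$\mathbb E\log\|y^\circ\|^2\ge-\varepsilon^2(40+3\|\zeta\|^2)-O(\varepsilon^3).$$

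We remove $\zeta$ by a perturbed Lyapunov function, a standard device of averaging theory [16]. The flow $e^{tJ}$ rotates the pairs $(v_l,\sqrt2\mu_l)$ at distinct frequencies. Along this flow, $\|\zeta\|^2$ has time average at most $\|y\|^2$, and $\|v\|^2$ has time average $\frac12\|y\|^2$.

Differentiation along the flow is a skew-adjoint map on symmetric $2K\times2K$ matrices, and time averaging is the orthogonal projection onto its kernel. So a quadratic form minus its time average is the derivative of another quadratic form. Applying this to $3\|\zeta\|^2-88\|v\|^2$ gives a form $X$, with matrix independent of $\varepsilon$ and $M$, such that
$$\dot X\ge3\|\zeta\|^2-88\|v\|^2+41\|y\|^2.$$
Put $\mathcal W(y)=\|y\|^2+\varepsilon X(y)$. The perturbation adds $\varepsilon^2\dot X+O(\varepsilon^3)$ to the expected logarithmic increment. Hence, at every good state,

$$\mathbb E\log\frac{\mathcal W(y^\circ)}{\mathcal W(y)}\ge\varepsilon^2\Big(1-88\frac{\|v\|^2}{\|y\|^2}\Big)-O(\varepsilon^3).\tag{19}$$

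Call a step from any state *regular* if $\|\phi_N^\top(y,\delta)\|\le M^{-1/4}\|(y,\delta)\|$. By Markov's inequality, a step is irregular with conditional probability at most $M^{-1/2}$. We have the identity
$$\phi_N^\top P(E_N-p_NI)\tilde\xi_N=(1-2p_N)\phi_N^\top\tilde\xi_N.$$
On a regular step it follows that $\phi_N^\top y^\circ=O(\varepsilon^3)\|(y,\delta)\|$. This bounds the cross terms between $y^\circ$ and $y^+-y^\circ$, so that

$$\mathcal W(y^+)\ge\mathcal W(y^\circ)+\tfrac12\|o\|^2-O(\varepsilon^6)\|(y,\delta)\|^2.\tag{20}$$

The same holds with $\|\cdot\|^2$ in place of $\mathcal W$. By (18) and (20), a regular step leads from a good state to a good state.

**5) Growth over $n_0$ steps.** Start from a good state, normalized so that $\|y^0\|=1$. Run the frozen system from the same state, with the same activations and $b=\tilde\mu^0$. If all $n_0$ steps are regular, then

$$\begin{aligned}\sum_{k<n_0}\Big[\varepsilon^2\Big(1-88\frac{\|v^k\|^2}{\|y^k\|^2}\Big)&+\log\Big(1+\frac{\|o^k\|^2}{3\|y^k\|^2}\Big)\Big]\\ &\ge n_0\varepsilon^2(1-88\|v^0\|^2)+\tfrac18\min\{Y,\varepsilon\}-O(\varepsilon^{5/2}).\end{aligned}\tag{21}$$

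To prove (21), distinguish two cases.

- Suppose that $\|o^k\|^2>\varepsilon$ for some $k<n_0$. At the first such $k$ we have $\|y^k\|=1+O(\sqrt\varepsilon)$. The left side is then at least $\varepsilon/4-O(\varepsilon^2)$.
- Otherwise, $y^k=y^0+O(\sqrt\varepsilon)$, $\tilde\mu^k=b+O(\varepsilon^{3/2})$ and $\phi_N^\top\tilde\xi_N^k=O(\varepsilon^4)$ throughout. Lipschitz continuity gives $o^k=\hat o^k+O(\varepsilon^{3/2})$. Each logarithm is then at least $\frac14\|o^k\|^2\ge\frac18\|\hat o^k\|^2-O(\varepsilon^3)$.

Let $\ell_k$ be the logarithm in (19) at step $k$ if that state is good, and let $\ell_k=0$ otherwise. Then $\ell_k=O(\varepsilon)$. For a large constant $C$, define
$$Z=\sum_{k<n_0}(\ell_k-\mathbb E_k\ell_k)+n_0\varepsilon^2(1-88\|v^0\|^2)+\tfrac18\min\{Y,\varepsilon\}-C\varepsilon^{5/2}.$$
By (19)–(21), if all $n_0$ steps are regular then $\log(\mathcal W(y^{n_0})/\mathcal W(y^0))\ge Z$.

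For small $\varepsilon$, Lemma A.1 and $b=O(\varepsilon)$ give
$$\mathbb E\min\{Y,\varepsilon\}\ge\min\{\mathbb EY,\pi\varepsilon\}\ge704\,n_0\|b\|^2.$$
Moreover $\|b\|^2\ge\varepsilon^2\|v^0\|^2-O(\varepsilon^3)$. Hence

$$|Z|\le1,\qquad\mathbb EZ\ge\varepsilon^2/2.\tag{22}$$

**6) Return to a good state.** Let $\Phi=\|y\|+\|\delta\|+\rho$. From (14) and (15),
$$\begin{gathered}\rho+\|\delta\|\le4\rho^+,\qquad\|\tilde\mu\|\le2\|\delta^+\|+2\|\delta\|,\\ \|\mu\|\le\|\mu^+\|+\|\tilde\mu\|+\|\delta\|,\qquad\varepsilon\|v\|\le\|\tilde\mu\|+O(\varepsilon^2)\|\mu\|.\end{gathered}$$
Every step, regular or not, therefore satisfies

$$\Phi\le O(1/\varepsilon)\,\Phi^+.\tag{23}$$

Start from any state with $\Phi=1$. We claim that, for a small constant $\kappa_2\in(0,\frac12]$, with probability at least $\pi$ there is $k\le n_0$ with $\|y^k\|+\|\delta^k\|\ge\kappa_2$. If this inequality fails at $k=0$, then $\rho^0>\frac12$. Lemma A.1, with $b=\tilde\mu^0$, then gives $Y\ge\kappa_0/4$ with probability at least $\pi$. If the inequality fails for all $k\le n_0$, then $o^k=O(\kappa_2)$ by (18), and $\hat o^k-o^k=O(\kappa_2)$ by Lipschitz continuity. For small $\kappa_2$ this is incompatible with $Y\ge\kappa_0/4$, which proves the claim.

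Next consider steps that are regular and satisfy $\varsigma\langle\mu,\delta\rangle\le0$. Each has conditional probability at least $\frac14$. For such a step, (14), (15) and (20) give
$$\|y^+\|^2\ge(1-O(\varepsilon))\big(\|y\|^2+\tfrac18\|\delta\|^2\big).$$
By (18), after one such step the ratio $s=\|\delta\|/\|y\|$ is at most $3$. Under further such steps it obeys
$$s^+\le(1+O(\varepsilon))(\tfrac34s+\tfrac32\varepsilon).$$
So $O(\log(1/\varepsilon))$ of them lead to a good state.

Now fix $\varepsilon$ small enough for all the preceding estimates. We have found $n_3$ and $\kappa_3>0$, independent of $M$, with the following property. From any state with $\Phi=\Phi^0>0$, a good state with $\|y\|\ge\kappa_3\Phi^0$ is reached within $n_3$ steps with probability at least $\kappa_3$. Call such a run of at most $n_3$ steps an *attempt*.

**7) Divergence.** Let $\rho^0>0$. Repeated attempts a.s. reach a good state. From then on, divide time into epochs. An epoch consists of $n_0$ steps, followed, if one of them is irregular, by attempts until one succeeds. Every epoch ends in a good state.

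Conditionally on the start of an epoch, its number $\mathsf n$ of attempts satisfies
$$\mathbb P(\mathsf n\ge t)\le n_0M^{-1/2}(1-\kappa_3)^{t-1}\qquad(t\ge1).$$
By Step 5 and (23), the increment of $\log\mathcal W(y)$ over the epoch is at least $Z-C_\varepsilon\mathsf n$, where $C_\varepsilon$ does not depend on $M$. By (22), for large $M$ these lower bounds have conditional mean at least $\varepsilon^2/4$ and uniformly bounded conditional second moments.

The strong law of large numbers for martingale differences now gives $\log\mathcal W(y)\to\infty$ a.s. along the ends of the epochs. Hence the iterates are a.s. unbounded. ∎

### Proof of Theorem IV.1

By (6),
$$\big(-e-Ld,\ \nabla f(\bar x)-\nabla f(x)-d\big)\in F(\bar u,\bar x).$$
Subregularity at $(\bar u,\bar x)$ and the triangle inequality give $\operatorname{dist}(z,\mathcal S)\le C\|Tz-z\|$ for some constant $C$. Hence $V_\star(z):=\min_{z^\star\in\mathcal S}V(z;z^\star)$ satisfies
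$$V_\star(z)\le C'\big(\|Tz-z\|^2+\Psi(z)\big)$$
for some $C'>c$. Apply (5) with the minimizing $z^\star$ for $z^k$ to obtain
$$\mathbb E_kV_\star(z^{k+1})\le(1-c/C')V_\star(z^k).$$
Since $V_\star(z^0)<\infty$, both claims follow. ∎
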